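\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mem}{\mathcal{M}}

\begin{document}

\title{Reinforcement Learning with Non-Cumulative Objective\\ under Stochastic Transitions and Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-cumulative objective can be defined by replacing the addition in the Bellman update with another operation. Cui and Yu proved that the resulting greedy policy is optimal if the operation is nonexpansive and monotone and the Markov decision process is deterministic. In this paper, we remove both determinism and monotonicity, at the price of an arbitrarily small loss $\eps$. For every nonexpansive operation and effective horizon $H$, we construct a convergent Bellman update that uses at most $(11H)^{\lceil 6/\eps\rceil}$ memory states and whose greedy policy is $\eps$-optimal among all history-dependent policies. The general method previously available stores the reward history, which takes exponentially many states in $H$. For monotone operations, we reduce the number of states to $H\cdot 2^{O(\eps^{-1}\log\log\eps^{-1})}$. We prove that the exponent in the first bound is optimal up to a constant factor, and that the exponent in the second is optimal up to the factor $\log\log\eps^{-1}$. The same holds for the planning time under standard exponential time hypotheses.
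\end{abstract}

\section{Introduction}

In reinforcement learning (RL), the rewards collected along a trajectory of a Markov decision process (MDP) must be combined into one number before policies can be compared. Addition is the usual choice, but it does not describe quantities such as the rate of a multi-hop route. Cui and Yu \cite{cui} study the more general objectives
\begin{equation}\label{eq:u}
u=g\big(r_1,\gamma g(r_2,\gamma g(r_3,\dots))\big),
\end{equation}
and put the operation $g$ in place of the addition in the Bellman update. They prove that the update converges when $g$ is nonexpansive in its second argument. They also prove that the greedy policy is optimal when, in addition, $g$ is monotone and the MDP is deterministic. On a stochastic MDP the guarantee fails, because $g$ does not commute with expectation.

The literature treats stochastic MDPs by enlarging the state. One extra variable suffices for the maximum reward \cite{veviurko}. A utility of the discounted sum is handled by tracking the accumulated reward \cite{rieder}, or by a finite automaton \cite{bertrand}. These constructions use the algebra of the particular objective. Expected recursive utilities have also been studied through non-stationary dynamic programming \cite{iwamoto,jaskiewicz}, with the emphasis on optimality equations and existence of optimal policies. The closest work is that of N\"agele \emph{et al.} \cite{nagele}, who reduce any non-cumulative objective to an ordinary MDP. Their state is small when the objective has a low-dimensional forward statistic. In general it is the list of all past rewards. Tang \emph{et al.} \cite{tang} extend the Bellman equations of \cite{cui} to vector-valued statistics. Wang \emph{et al.} \cite{wang} use sketching to plan efficiently for a broad class of objectives, but require a deterministic system and an objective that is symmetric in the rewards. We know of no earlier method that optimizes the expectation of every objective in the class of \cite{cui}, to a fixed accuracy, with resources polynomial in the horizon.

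In this paper, we give such a method, and we show that it needs only nonexpansiveness. The past influences \eqref{eq:u} through one function of one variable. We show how to maintain a coarse summary of this function whose error does not accumulate over time. We then determine the role of monotonicity. It is not needed for near-optimality, but it removes the accuracy from the exponent of the horizon. Table~\ref{tab:main} lists the bounds.

\begin{table}[h]
\centering
\caption{Worst-case cost of $\eps$-optimality on stochastic MDPs with horizon $H$ and input size $\nu$}
\label{tab:main}
\begin{tabular}{l|c|c}
\hline
 & Nonexpansive $g$ & Nonexpansive and monotone $g$\\
\hline
Memory bits, upper bound & $O(\eps^{-1}\log H)$ & $\log H+O(\eps^{-1}\log\log\eps^{-1})$\\
Memory bits, lower bound ($H\ge\eps^{-4}$) & $\Omega(\eps^{-1}\log H)$ & $\Omega(\log H+\eps^{-1})$\\
Planning time & $\nu^{O(1/\eps)}$ & $2^{O(\eps^{-1}\log\log\eps^{-1})}\nu^{O(1)}$\\
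Excluded planning time & $f(\eps)\,\nu^{o(1/\eps)}$ (under ETH) & $2^{o(1/\eps)}\nu^{O(1)}$ (under Gap-ETH)\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:prob} formulates the problem. Section~\ref{sec:method} presents the update rule and its guarantees, and Section~\ref{sec:lower} presents the lower bounds. Section~\ref{sec:concl} concludes, and the appendices contain the proofs. Logarithms are to base two.

\section{Stochastic Optimal Control \& Reinforcement Learning Formulation}\label{sec:prob}

\subsection{Non-Cumulative Objectives}

Consider an MDP with finite sets of states $\mathcal S$, actions $\mathcal A$ and rewards $\mathcal R$, and an initial state $s_1$. At step $t$ the agent takes an action $a_t$, and $(r_t,s_{t+1})$ is drawn from $p(\cdot\,|s_t,a_t)$. Policies may be randomized and may depend on the whole history.

Let $0<\gamma\le1$ and $T_r(x)=g(r,\gamma x)$. If the process terminates, we regard its last reward as a separate element of $\mathcal R$ whose map $T_r$ is constant, and we call this constant the \emph{terminal value}. Later steps then have no effect on $u$. We assume that $\gamma<1$ or that episodes have bounded length. The two conditions of \cite{cui} are, for all $r,x,y$,
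\begin{align}
&|g(r,x)-g(r,y)|\le|x-y|, \label{eq:N}\\
&x\ge y\ \text{ implies }\ g(r,x)\ge g(r,y). \label{eq:M}
\end{align}
We always assume \eqref{eq:N}. We assume \eqref{eq:M} only where stated.

\subsection{Accuracy and Horizon}

Take a compact interval that contains the objective value of every tail $(r_t,r_{t+1},\dots)$ of every trajectory, and rescale it to $[0,1]$. Accuracy is thus measured relative to the range of the objective. Clipping the values of each $T_r$ to $[0,1]$ does not change $u$, and it preserves Lipschitz bounds and monotonicity. We therefore treat the $T_r$ as maps from $[0,1]$ to itself.

Define
\begin{equation}
\varphi_t=T_{r_1}\circ\dots\circ T_{r_t},\qquad \varphi_0=\mathrm{id},
\end{equation}
and let $\Lambda_t$ be the Lipschitz constant of $\varphi_t$. Since $u$ is the image of a tail value under $\varphi_t$,
\begin{equation}\label{eq:tail}
|u-\varphi_t(0)|\le\Lambda_t .
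\end{equation}
A \emph{horizon} is an integer $H$ such that, along every trajectory,
\begin{equation}\label{eq:H}
\sum_{t\ge0}\Lambda_t\le H .
\end{equation}
If $\gamma<1$, we may take $H=\lceil1/(1-\gamma)\rceil$. For episodic problems, including those with $\gamma=1$, we may take the maximum episode length.

Write $J(\pi)=\E_\pi[u]$ and $J^*=\sup_\pi J(\pi)$. A policy is \emph{$\eps$-optimal} if $J(\pi)\ge J^*-\eps$.

\section{Learning Algorithms with Finite-Memory Bellman Updates}\label{sec:method}

\subsection{Bellman Update with Memory}

A \emph{memory} consists of a finite set $\Mem$, an initial element $m_0$, a rule $m_t\sim\mu(\cdot\,|m_{t-1},r_t)$, and a readout $\rho:\Mem\to[0,1]$. The readout $\rho(m_t)$ will estimate $\varphi_t(0)$. For an integer $k\ge2$, put $\beta=1-1/(kH)$ and define
\begin{equation}\label{eq:F}
(FQ)(s,m,a)=(1-\beta)\rho(m)+\beta\,
\E_{\substack{(r,s')\sim p(\cdot|s,a)\\ m'\sim\mu(\cdot|m,r)}}
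\Big[\max_{a'}Q(s',m',a')\Big].
\end{equation}
The \emph{greedy policy} of $Q$ chooses $a_t\in\arg\max_aQ(s_t,m_{t-1},a)$. The operation $g$ enters only through $\mu$, so it is never exchanged with an expectation. The difficulty is to keep $\Mem$ small.

\subsection{Convergence and Near-Optimality}

Our main result assumes neither \eqref{eq:M} nor determinism.

\begin{theorem}\label{thm:1}
Let $g$ satisfy \eqref{eq:N}, let $0<\eps\le1$, and put $k=\lceil6/\eps\rceil$. There is a memory with a deterministic rule, depending only on the maps $T_r$, $H$ and $\eps$, such that
\[
|\Mem|\le(11H)^k
\]
and the following holds on every finite MDP with horizon $H$. The iteration $Q\leftarrow FQ$ converges from any starting point to a unique $Q^*$. The greedy policy of $Q^*$ is $\eps$-optimal, and $|\max_aQ^*(s_1,m_0,a)-J^*|\le\eps/2$.
\end{theorem}

The proof is in Appendix~\ref{app:1}.

A direct approach would round $\varphi_t$ to accuracy $\eps/H$ at every step, so that the errors add up to $\eps$. A net of Lipschitz functions at that accuracy has $2^{\Theta(H/\eps)}$ elements. We instead fix $k+1$ equally spaced levels and replace the function by one made of plateaus at these levels, joined by at most $k$ ramps. The replacement never moves a value across a level. Any number of replacements therefore costs no more than one. This is a use of the carrier property of simplicial approximation \cite[Sec.~2.C]{hatcher}. The additional point is that the replacement preserves the Lipschitz bound, so the number of ramps stays at most $k$.

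\subsection{Smaller Memory for Monotone Operations}

Under both conditions of \cite{cui}, the number of states can be made linear in the horizon.

\begin{theorem}\label{thm:2}
Let $g$ satisfy \eqref{eq:N} and \eqref{eq:M}, let $0<\eps\le1$, and let $k$ be the least power of two with $k\ge8/\eps$. The conclusions of Theorem~\ref{thm:1} hold for a memory with a randomized rule and
\[
|\Mem|\le H(\log k)^{Ck},
\]
where $C$ is an absolute constant.
\end{theorem}

The proof is in Appendix~\ref{app:2}.

For monotone maps, the distance between the points where $\varphi_t$ crosses two given levels can only grow with $t$. It can therefore be stored in a coarse randomized counter of the kind introduced by Morris \cite{morris}. Only one crossing point has to be stored precisely. The term $\log\log\eps^{-1}$ in Table~\ref{tab:main} is the familiar cost of making such counters reliable \cite{nelson}.

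Both theorems give planning algorithms. Suppose that the input consists of rational transition probabilities, piecewise linear maps $T_r$ with rational data, and $H$ in unary, and let $\nu$ be its size. The operator $F$ belongs to an ordinary discounted MDP on $\mathcal S\times\Mem$, which the appendices construct explicitly. Linear programming then computes $Q^*$ in time $\nu^{O(1/\eps)}$ for Theorem~\ref{thm:1}, and in time $(\log k)^{O(k)}\nu^{O(1)}$ for Theorem~\ref{thm:2}. The memories do not depend on $p$. When $p$ is unknown, ordinary Q-learning \cite{watkins} therefore applies to \eqref{eq:F}, and each sampled transition can be reused for every $m\in\Mem$.

\subsection{Examples of Objectives}

\subsubsection{Bottleneck, Maximum and Harmonic Mean}
These operations satisfy \eqref{eq:N} and \eqref{eq:M} \cite{cui}, so Theorem~\ref{thm:2} applies. They also have simple forward statistics \cite{veviurko,nagele}, which are preferable in these special cases.

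\subsubsection{Relays with Saturation}
Suppose that a route is built from the destination towards the source, and that a relay of type $r$ turns an incoming rate $x$ into an outgoing rate $T_r(x)$. With the source rate as terminal value, $u$ is the delivered rate. Theorem~\ref{thm:2} covers all response curves with slopes in $[0,1]$, including when relay types are random.

\subsubsection{Relays with Congestion}
The random-access throughput curve $T_r(x)=xe^{-x/r}$, with $r>0$, has slopes in $[-e^{-2},1]$ for $x\ge0$. It is not monotone, so the optimality theorem of \cite{cui} does not apply even on a deterministic network. Theorem~\ref{thm:1} does apply.

\section{Limits on Memory and Computation}\label{sec:lower}

\subsection{Memory}

An \emph{$M$-state policy} keeps a variable $m_t$ with at most $M$ values. It draws $a_t$ from a law that depends on $(t,s_t,m_{t-1})$, and $m_t$ from a law that depends on $(t,m_{t-1},s_t,a_t,r_t,s_{t+1})$. It may be tailored to the MDP, and it is not charged for the clock. The greedy policies above are $|\Mem|$-state policies.

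\begin{theorem}\label{thm:3}
There are constants $c,\eps_0>0$ such that the following holds for all $0<\eps\le\eps_0$ and all integers $H\ge\eps^{-4}$, both for $\gamma=1-1/H$ and for $\gamma=1$ with episodes of at most $H$ steps.
\begin{enumerate}
\item[(a)] For some $g$ satisfying \eqref{eq:N} and some finite MDP, every $\eps$-optimal $M$-state policy has $M\ge H^{c/\eps}$.
\item[(b)] For some $g$ satisfying \eqref{eq:N} and \eqref{eq:M} and some finite MDP, every $\eps$-optimal $M$-state policy has $M\ge\max(2^{c/\eps},H^c)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:3}. In particular, the loss $\eps$ in Theorems~\ref{thm:1} and~\ref{thm:2} cannot be removed while keeping $|\Mem|$ polynomial in $H$, and Theorem~\ref{thm:2} is false without \eqref{eq:M}.

\subsection{Computation}

The exponential time hypothesis (ETH) states that, for some $a>0$, satisfiability of 3-CNF formulas in $k$ variables cannot be decided in time $O(2^{ak})$. Gap-ETH \cite{dinur,manurangsi} states that, for some $a,b>0$, this time does not suffice to distinguish satisfiable formulas from those in which no assignment satisfies more than a fraction $1-b$ of the clauses.

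\begin{theorem}\label{thm:4}
Consider the problem of computing $J^*$ to within $\eps$ on inputs of size $\nu$, either discounted or episodic.
\begin{enumerate}
\item[(a)] For operations satisfying \eqref{eq:N}, ETH excludes time $f(\eps)\nu^{o(1/\eps)}$ for every computable $f$.
\item[(b)] For operations satisfying \eqref{eq:N} and \eqref{eq:M}, Gap-ETH excludes time $2^{o(1/\eps)}\nu^{O(1)}$, and $\mathrm P\ne\mathrm{NP}$ excludes time polynomial in $\nu$ and $1/\eps$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:4}.

\section{Conclusion}\label{sec:concl}

This paper shows that nonexpansiveness alone allows a non-cumulative objective to be optimized on stochastic MDPs, to any fixed accuracy, by a convergent Bellman update on a table of size polynomial in the horizon. For $H\ge\eps^{-4}$, the worst-case memory is $\Theta(\eps^{-1}\log H)$ bits. Monotonicity replaces this product by a sum, up to a factor $\log\log\eps^{-1}$. Whether that factor is necessary remains open.

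\appendices

\section{Proof of Theorem~\ref{thm:1}}\label{app:1}

We first reduce the theorem to tracking $\varphi_t(0)$.

\begin{lemma}\label{lem:reduce}
Suppose that $\E_\pi|\rho(m_t)-\varphi_t(0)|\le\eta$ for all $t$ and all policies $\pi$, including those that observe the past memory states. Then $Q\leftarrow FQ$ converges to a unique $Q^*$, its greedy policy is $2(\eta+1/k)$-optimal, and $|\max_aQ^*(s_1,m_0,a)-J^*|\le\eta+1/k$.
\end{lemma}

\begin{proof}
The operator $F$ is the Bellman optimality operator of a finite MDP with discount factor $\beta$. By the standard theory \cite[Ch.~6]{puterman}, it is a contraction, and the greedy policy of its fixed point maximizes
\[
\tilde J(\pi)=\E_\pi\sum_{t\ge0}(1-\beta)\beta^t\rho(m_t)
\]
over all history-dependent policies of that MDP. The maximum equals $\max_aQ^*(s_1,m_0,a)$. By \eqref{eq:tail} and \eqref{eq:H}, every such policy satisfies
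\[
|\tilde J(\pi)-J(\pi)|\le\eta+(1-\beta)\,\E_\pi\sum_{t\ge0}\Lambda_t\le\eta+1/k .
\]
A policy of the original MDP can either ignore or simulate the memory, so the two policy classes have the same supremum of $J$. The claims follow.
\end{proof}

Next we discretize the maps. Let $\ell\ge H$ be an integer, $N=k\ell$, and $X=\{0,\dots,N\}$. Call $f:X\to X$ a \emph{walk} if $|f(x+1)-f(x)|\le1$ for all $x<N$. Compositions of walks are walks. Define
\[
\tau_r(x)=\lfloor NT_r(x/N)\rfloor,\qquad \Phi_t=\tau_{r_1}\circ\dots\circ\tau_{r_t}.
\]

\begin{lemma}\label{lem:grid}
Each $\tau_r$ is a walk, and it is nondecreasing under \eqref{eq:M}. For all $t$ and all $x\in X$, we have $|\Phi_t(x)/N-\varphi_t(x/N)|\le1/k$.
\end{lemma}

\begin{proof}
Two reals at distance at most one have floors at distance at most one, and the floor is nondecreasing. This gives the first statement. Let $d_t$ be the maximum over $x$ of the error in the second. Since $\Phi_t(x)=\Phi_{t-1}(\tau_{r_t}(x))$ and $|\tau_{r_t}(x)/N-T_{r_t}(x/N)|\le1/N$, we have $d_t\le d_{t-1}+\Lambda_{t-1}/N$. As $d_0=0$, \eqref{eq:H} gives $d_t\le H/N\le1/k$.
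\end{proof}

A \emph{ramp} is a run of $\ell$ steps that all equal $+1$ or all equal $-1$. A walk is \emph{terraced} if it starts at a multiple of $\ell$ and is a concatenation of ramps and zero steps. For $y\in X$, define
\[
C(y)=\big[\ell\lfloor y/\ell\rfloor,\ \ell\lceil y/\ell\rceil\big].
\]
This is a single point when $\ell$ divides $y$. Hence
\begin{equation}\label{eq:carrier}
y'\in C(y)\quad\text{implies}\quad C(y')\subseteq C(y).
\end{equation}

\begin{lemma}\label{lem:terrace}
For every walk $f$ there is a terraced walk $\Pi f$ with $(\Pi f)(x)\in C(f(x))$ for all $x\in X$.
\end{lemma}

\begin{proof}
Let $x_1<\dots<x_n$ be the points at which $\ell$ divides $f$. If there are none, then $f$ stays strictly between two consecutive multiples of $\ell$, and we let $\Pi f$ be constantly the lower one.

Otherwise, consider a maximal nonempty run of points that contains no $x_j$. On this run $f$ stays strictly between two consecutive multiples of $\ell$, so $C(f(x))$ is one fixed interval. That interval contains $f(x_j)$ for each $x_j$ adjacent to the run. Put $\Pi f=f(x_1)$ on $[0,x_1]$ and $\Pi f=f(x_n)$ on $[x_n,N]$. If $f(x_j)=f(x_{j+1})$, let $\Pi f$ have this value on $[x_j,x_{j+1}]$. If not, the two values differ by $\ell$, so $x_{j+1}-x_j\ge\ell$. In that case let $\Pi f$ go from $f(x_j)$ to $f(x_{j+1})$ by one ramp followed by zero steps. The resulting walk agrees with $f$ at each $x_j$ and lies in the required interval on each run.
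\end{proof}

We can now prove the theorem. Take $\ell=H$, let $\Mem$ be the set of terraced walks, and define
\[
m_0=\mathrm{id},\qquad m_t=\Pi(m_{t-1}\circ\tau_{r_t}),\qquad\rho(m)=m(0)/N .
\]
We claim that $m_t(x)\in C(\Phi_t(x))$ for all $t$ and $x$. This is clear for $t=0$. By Lemma~\ref{lem:terrace}, the induction hypothesis and \eqref{eq:carrier},
\[
m_t(x)\in C\big(m_{t-1}(\tau_{r_t}(x))\big)\subseteq C\big(\Phi_{t-1}(\tau_{r_t}(x))\big)=C(\Phi_t(x)).
\]
Thus $|m_t(0)-\Phi_t(0)|\le\ell$, and Lemma~\ref{lem:grid} gives $|\rho(m_t)-\varphi_t(0)|\le2/k$. Lemma~\ref{lem:reduce} gives convergence, a loss of at most $6/k\le\eps$, and the value estimate.

A terraced walk is determined by its initial value and by the starting points and signs of its at most $k$ ramps. Therefore
\[
|\Mem|\le(k+1)\,2^k\sum_{j\le k}\binom Nj\le4^k(eN/k)^k\le(11H)^k .
\]
This proves Theorem~\ref{thm:1}.

\section{Proof of Theorem~\ref{thm:2}}\label{app:2}

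To \emph{round} a number with spacing $h$ means to replace it at random by one of the two neighboring multiples of $h$, so that its mean is preserved. Multiples of $h$ are left unchanged. If a multiple of $h$ is increased by $D\ge0$ and then rounded, the rounding error has mean zero, absolute value at most $h$, and variance at most $hD$. We control sums of such errors by a variant of Freedman's inequality \cite{freedman}.

\begin{lemma}\label{lem:counter}
Suppose that at each step $t$ a number $D_t\ge0$ is revealed, and then $e_t$ is drawn with $|e_t|\le h$, conditional mean zero, and conditional variance at most $hD_t$. Suppose also that $\sum_{j\le t}(D_j+e_j)\le U$ for all $t$. Then, for $0<z\le U$,
\[
\Pr\Big[\exists t:\ \Big|\sum_{j\le t}e_j\Big|\ge z\Big]\le2\exp\Big(-\frac{z^2}{8hU}\Big).
\]
\end{lemma}

\begin{proof}
Put $Y_t=\sum_{j\le t}e_j$ and $\lambda=z/(4hU)$, so that $\lambda h\le1/4$. Since $e^x\le1+x+x^2$ for $|x|\le1$, both processes $\exp(\pm\lambda Y_t-\lambda^2h\sum_{j\le t}D_j)$ are nonnegative supermartingales starting at one. We have $\sum_{j\le t}D_j\le U+|Y_t|$. If $|Y_t|\ge z$, one of the two exponents is therefore at least
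\[
(\lambda-\lambda^2h)z-\lambda^2hU\ge\lambda z-2\lambda^2hU=z^2/(8hU).
\]
The maximal inequality for nonnegative supermartingales gives the result.
\end{proof}

\subsection{Construction of the Memory}

Put
\[
B=\log k\ge3,\qquad\Delta=k^3H,\qquad\ell=512B^4\Delta,\qquad N=k\ell,
\]
and let $\tau_r$ be as in Lemma~\ref{lem:grid}. Extend $\tau_r$ to $\mathbb Z$ with slope one outside $X$. It becomes a nondecreasing surjection with steps in $\{0,1\}$. Its right inverse $\sigma_r(y)=\min\{x:\tau_r(x)=y\}$ is strictly increasing on $\mathbb Z$, so
\begin{equation}\label{eq:expand}
\sigma_r(y')-\sigma_r(y)\ge y'-y\qquad\text{whenever }y'\ge y .
\end{equation}
The extended $\Phi_t$ is nondecreasing and is unchanged on $X$. With $\Psi_t=\sigma_{r_t}\circ\dots\circ\sigma_{r_1}$, we have $\Phi_t\circ\Psi_t=\mathrm{id}$.

A memory state consists of an integer $n\in\{0,\dots,k\}$ and strictly increasing integer positions $\theta_{n+1},\dots,\theta_{n'}$ of the \emph{live markers} $n+1,\dots,n'$. The list may be empty. The readout is $n/k$. There is also an absorbing failure state with readout zero. Initially $n=0$ and $\theta_i=i\ell$ for $1\le i\le k$.

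Each live marker $i>n+1$ is joined to a parent by a \emph{link}. If $B\nmid i$, the parent is $i-1$ and the link is \emph{local}. If $B\mid i$, the parent is $\max(i-B,n+1)$ and the link is \emph{global}. A link is identified by its two markers, and its length is the difference of their positions. On receiving a reward $r$, the memory is updated as follows.
\begin{enumerate}
\item Move each live marker to $\theta_i'=\sigma_r(\theta_i)$.
\item Delete the markers with $\theta_i'\le0$ and add their number to $n$. Delete the markers with $\theta_i'>N$.
\item Round the length of each link among the remaining markers, independently. Use spacing $\Delta$ for a local link of length at most $B\ell$ (a \emph{coarse} rounding). Use spacing $H$ for every other link (a \emph{fine} rounding).
\item Keep the first live marker at $\theta'_{n+1}$, and place the others according to the rounded lengths. If the positions are not strictly increasing, enter the failure state.
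\end{enumerate}

After each successful update, the first live marker lies in $[1,N]$, every link has length at most $N$, and all differences of positions are multiples of $H$. Every local link of length at most $B\ell$ has a length divisible by $\Delta$. A local link longer than $B\ell$ was also longer than $B\ell$ before rounding, when the local links were non-overlapping subintervals of $[1,N]$. There are thus at most $k/B$ such links. There are also at most $k/B$ global links. Let $\Mem$ consist of the failure state and the states with these properties. Each local link either has one of $B\ell/\Delta=512B^5$ lengths or is longer than $B\ell$. Hence
\[
|\Mem|\le1+(k+1)^2\,N\,(512B^5+1)^k\,(N/H)^{2k/B}.
\]
Since $N/H=512B^4k^4=2^{O(B)}$, this is at most $HB^{Ck}$.

\subsection{Accumulated Rounding Errors}

Fix any policy, which may observe the memory. At most $2k$ different links can ever occur: at most $k$ local ones, and at most $B$ for each of the at most $k/B$ multiples of $B$. Once a link exists, it persists until one of its two markers is deleted or the memory fails.

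By \eqref{eq:expand}, step 1 does not decrease the distance between two markers. By the properties above, the length of a link before step 1 is a multiple of the spacing then used for it in step 3. So the length never decreases over a complete update. Consequently, the increments of one link total at most $B\ell$ over its coarse roundings, and at most $N$ over its fine roundings.

We apply Lemma~\ref{lem:counter} to each link and each kind of rounding, taking $D_t$ to be the increase in step 1 and $e_t$ the rounding error, and $D_t=e_t=0$ when that rounding is not performed. For coarse roundings we take $(h,U,z)=(\Delta,B\ell,\ell/(4B))$, which gives $z^2/(8hU)=4B$. For fine roundings we take $(h,U,z)=(H,N,\ell/(8k))$, which gives $z^2/(8hU)=B^4\ge4B$. Let $\mathcal G$ be the event that none of these at most $3k$ error sums ever reaches its threshold $z$ in absolute value. Then
\begin{equation}\label{eq:good}
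\Pr[\mathcal G^c]\le6ke^{-4B}\le6k^{-3}\le1/(2k).
\end{equation}

Let $E_i(t)$ be the sum of the displacements $\theta_i-\theta_i'$ of marker $i$ in step 4, up to time $t$. Each displacement is the sum of the rounding errors on the path from $i$ to the first live marker. This path consists of exactly the currently existing links in a fixed set: the local links $(j-1,j)$ with $B\lfloor i/B\rfloor<j\le i$, and the global links whose upper marker is at most $i$. The set contains fewer than $B$ local links and at most $2k$ links in all. On $\mathcal G$, as long as $i$ is live, it follows that
\begin{equation}\label{eq:drift}
|E_i(t)|<B\cdot\frac{\ell}{4B}+2k\cdot\frac{\ell}{8k}=\frac\ell2 .
\end{equation}

\subsection{Accuracy of the Readout}

We claim that on $\mathcal G$ the memory never fails, and that after step 1 and after step 4 of update $t$, each live marker $i$ lies in the open interval
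\begin{equation}\label{eq:sandwich}
\big(\Psi_t(i\ell-\ell/2),\ \Psi_t(i\ell+\ell/2)\big).
\end{equation}
Consider the signed distance from the marker to either endpoint, taken positive on the inner side. It equals $\ell/2$ at time zero. In step 1 the marker and the endpoint are moved by the same map $\sigma_{r_t}$, so a positive distance does not decrease, by \eqref{eq:expand}. Step 4 changes it by the displacement, with a sign that depends only on the endpoint. By induction, the distance after update $t$ is at least $\ell/2-|E_i(t)|$, which is positive by \eqref{eq:drift}. The intervals \eqref{eq:sandwich} are disjoint and ordered by $i$, so step 4 does not fail. This proves the claim.

Now work on $\mathcal G$, and let $n$ be the stored integer at time $t$. For $j\le t$ we have $\Phi_t(0)\in\Phi_j(X)$, so $\Phi_j(0)\le\Phi_t(0)\le\Phi_j(N)$.

If $n\ge1$, then marker $n$ was moved to a nonpositive position at some time $j\le t$. By \eqref{eq:sandwich}, $\Psi_j(n\ell-\ell/2)<0$, and hence $\Phi_t(0)\ge\Phi_j(0)\ge n\ell-\ell/2$. This lower bound is trivial for $n=0$.

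If $n<k$, then marker $n+1$ is either live, and so at a positive position, or was moved beyond $N$ at some time $j\le t$. By \eqref{eq:sandwich}, the first case gives $\Phi_t(0)\le n\ell+3\ell/2$, and the second gives $\Phi_t(0)\le\Phi_j(N)\le n\ell+3\ell/2$. This upper bound is trivial for $n=k$.

Thus $|\rho(m_t)-\Phi_t(0)/N|\le3/(2k)$ on $\mathcal G$. By \eqref{eq:good} and Lemma~\ref{lem:grid}, Lemma~\ref{lem:reduce} applies with $\eta=3/k$. The loss is at most $8/k\le\eps$, which proves Theorem~\ref{thm:2}.

\section{Proof of Theorem~\ref{thm:3}}\label{app:3}

We describe each instance by the nonexpansive maps of $[0,1]$ that it emits. Each map receives its own reward label $r$, and $g(r,\cdot)$ is that map, extended by constants outside $[0,1]$. All instances have $\gamma=1$ and end after some number $L$ of steps. Replacing $\gamma=1$ by $\gamma=1-1/H$ changes each map by at most $1/H$, so it changes $u$ by at most $L/H$. It therefore suffices to ensure that $L\le\eps H$ and that every policy with too few states loses at least $4\eps$.

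We first show how to store numbers in $\varphi_t$. Let $K$ be a positive integer and $w=1/(4K)$. For $1\le j\le K$ and $c\in[0,w]$, let $W_{j,c}$ be the continuous function with $W_{j,c}(0)=0$ that has slope zero on
\[
[(4j-4)w,\ (4j-3)w-c]\quad\text{and}\quad[(4j-2)w,\ (4j-2)w+c],
\]
and slope one elsewhere. It is monotone and nonexpansive. Emitting it is called \emph{writing $c$ to register $j$}.

\begin{lemma}\label{lem:register}
Let $W=W_{1,c_1}\circ\dots\circ W_{K,c_K}$. For $1\le i\le K$ and $y\in[0,w]$,
\[
W\big((4i-3)w+y\big)=3(i-1)w+y+c_i,\qquad W(4iw)=3iw .
\]
\end{lemma}

\begin{proof}
The map $W_{j,c}$ fixes every $x\le4(j-1)w$. It subtracts $w$ from every $x\ge4jw$, and the result is at least $4(j-1)w$. The maps with $j>i$ act first and fix both arguments. The map with $j=i$ sends them to $4(i-1)w+y+c_i$ and $4iw-w$. Each of the remaining $i-1$ maps subtracts $w$.
\end{proof}

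Without monotonicity, the registers can be reused. Let $Z$ be the $3w$-periodic function equal to $\min(x,w,3w-x)$ on $[0,3w]$. Emitting the map
\[
R_{i,d}(y)=(4i-3)w+\min\big(w,\max(y-d,0)\big),\qquad d\ge0,
\]
is called \emph{reading register $i$ with charge $d$}. A \emph{round} emits $Z$, writes to registers $1,\dots,K$ in order, and then reads one register. Identity maps may be inserted anywhere. The \emph{score} of the round is $\xi=c_i-d$. By Lemma~\ref{lem:register}, the maps of a round compose on $[0,w]$ to
\begin{equation}\label{eq:round}
(Z\circ W\circ R_{i,d})(y)=\min\big(w,\max(y+\xi,c_i)\big).
\end{equation}

\begin{lemma}\label{lem:amplify}
Consider $n$ rounds followed by the terminal value $w$, with all contents and charges in $[0,\delta]$, where $\delta=w/(10\sqrt n)$. If, under a policy $\pi$, every score has conditional mean zero given the earlier rounds, then $J(\pi)\ge0.8w$. If every score has conditional mean at most $-10\delta/\sqrt n$, then $J(\pi)\le0.3w$.
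\end{lemma}

\begin{proof}
Let $S_j$ be the sum of the first $j$ scores, and let $Y_j$ be the martingale obtained by subtracting their conditional means. Doob's inequality gives $\E\max_j|Y_j|\le2\delta\sqrt n=w/5$. The right side of \eqref{eq:round} lies between $\min(w,y+\xi)$ and $\max(y+\xi,\delta)$. Iterating these bounds gives
\[
w+\min_{0\le j\le n}S_j\le u\le\max\Big(w+S_n,\ \delta+\max_{0\le j<n}S_j\Big).
\]
In the first case $S_j=Y_j$, so $\E u\ge w-w/5$. In the second case $S_j\le Y_j$ and $S_n\le Y_n-w$, so $\E u\le\delta+w/5\le0.3w$.
\end{proof}

From now on, $K=2k$, so $w=1/(8k)$. To \emph{store} a symbol $v\in\{1,\dots,q\}$ in slot $i$, put $x=v/q$ and write $\delta x$ and $\delta(1-x^2)$ to registers $2i-1$ and $2i$. To \emph{test} a claim that slot $i$ holds $v'$, put $x'=v'/q$. Read register $2i-1$ with probability $2x'/(1+2x')$ and register $2i$ otherwise, with charge $\delta(1+x'^2)/(1+2x')\le\delta$. This implements the quadratic scoring rule \cite{brier}. The mean score is
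\begin{equation}\label{eq:score}
-\delta\,\frac{(x-x')^2}{1+2x'},
\end{equation}
which is zero for a true claim and at most $-\delta/(3q^2)$ for a false one.

\subsection{Part (a)}

Let $k=\lfloor1/(64\eps)\rfloor$, $q=\lfloor H^{1/16}\rfloor$, and $n=(60q^2)^2$. For small $\eps_0$ we have $q\ge16$. In each of $n$ rounds, the environment draws independent uniform symbols $v_1,\dots,v_k$, one at a time, and stores them. The MDP state contains $v_i$ only between its two writes. After the last write it contains only the step number. The environment then emits the identity and moves to a state that names a uniform slot $i$. The agent makes a claim about this slot, and the claim is tested. A policy that remembers the symbols attains at least $0.8w$, by Lemma~\ref{lem:amplify}.

Consider an $M$-state policy with $M\le q^{k/4}$. We use the standard information argument for the index problem (cf.\ \cite{kremer}). Condition on everything before the current round, and let $m$ be the memory after the last write. The symbols are independent, so $\sum_iI(v_i;m)\le\log M$. The claim depends on the symbols only through $m$. By Fano's inequality, it is true with probability at most
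\[
\frac1k\sum_{i=1}^k\frac{I(v_i;m)+1}{\log q}\le\frac14+\frac14 .
\]
By \eqref{eq:score}, the conditional mean score is at most $-\delta/(6q^2)=-10\delta/\sqrt n$. The policy thus attains at most $0.3w$, and loses at least $w/2=1/(16k)\ge4\eps$.

Finally, $L=n(2k+3)+1\le20000\,kq^4$. Since $\eps^{-2}\le H^{1/2}$, we have $L/\eps=O(H^{3/4})$, so $L\le\eps H$ for small $\eps_0$. Every $\eps$-optimal policy therefore has $M>q^{k/4}\ge H^{c/\eps}$.

\subsection{Part (b)}

We give one monotone instance for each of the two bounds, and use whichever bound is larger.

\emph{The bound $2^{c/\eps}$.} After one sequence of $K$ writes, \emph{selecting} register $j$ means ending the episode with terminal value $(4j-3)w$ or $4(K-j+1)w$, each with probability one half. By Lemma~\ref{lem:register}, the mean objective is then
\begin{equation}\label{eq:select}
(3Kw+c_j)/2=3/8+c_j/2 .
\end{equation}
Let $k=\lfloor1/(640\eps)\rfloor$. The environment draws uniform bits $v_1,\dots,v_k$, and writes $wv_i$ and $w(1-v_i)$ to registers $2i-1$ and $2i$. As in part (a), it then forgets the bits and names a uniform $i$. The agent selects one of these two registers, which amounts to guessing $v_i$. By \eqref{eq:select}, an error probability $P_e$ costs $P_e/(16k)$. If $M\le2^{k/2}$, Fano's inequality and concavity show that the binary entropy of $P_e$ is at least $1/2$, so $P_e>1/10$. The loss then exceeds $1/(160k)\ge4\eps$. Also $L=2k+2\le\eps H$.

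\emph{The bound $H^c$.} We use the coin problem theorem \cite{coin}, \cite[Thm.~1.2]{coin2}. It states that, for some constant $\zeta\in(0,1)$, every one-pass randomized streaming algorithm that outputs the majority of $n$ independent uniform signs with probability at least $1-\zeta$ uses $\Omega(\log n)$ bits, even if it has a clock.

Let $n$ be an odd integer within $2$ of $\sqrt H$, and let $b>0$ be a small constant. The MDP state is the step number. The first map is $x\mapsto\frac12+(x-\frac12)^3$. The next $n$ maps are $x\mapsto x+bX_j/\sqrt n$, clipped to $[0,1]$, where the $X_j$ are independent uniform signs. The agent then chooses between the terminal value $1/2$ and a fair lottery on the terminal values $1/4$ and $3/4$. Thus $L=n+2\le\eps H$.

Put $S=b\sum_jX_j/\sqrt n$. By the maximal form of Hoeffding's inequality, all suffix sums of the shifts lie in $[-1/4,1/4]$, except with probability at most $\kappa=2e^{-1/(32b^2)}$. In that case no clipping occurs, and the advantage of the lottery is
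\[
\tfrac12\big[(S+\tfrac14)^3+(S-\tfrac14)^3\big]-S^3=3S/16 .
\]
If $c$ is small and $M<H^c$, the coin problem theorem shows that the agent's choice disagrees with the sign of $S$ with probability at least $\zeta$. For large $n$, the central limit theorem gives $\Pr[|S|<b\zeta/4]\le\zeta/4$. Take $b$ so small that $\kappa\le\zeta/4$. Compared with the policy that follows the sign of $S$, the agent then loses at least
\[
\frac3{16}\cdot\frac{b\zeta}4\cdot\frac\zeta2-\kappa .
\]
For small $b$ this is a positive constant, and it exceeds $4\eps$ for small $\eps_0$. This proves Theorem~\ref{thm:3}.

\section{Proof of Theorem~\ref{thm:4}}\label{app:4}

We use the piecewise linear maps of Appendix~\ref{app:3}. Each reduction has polynomial size and produces a gap of at least $5\eps$ in $J^*$. With $H=\lceil L/\eps\rceil$, passing to $\gamma=1-1/H$ leaves a gap of at least $3\eps$. In both settings, an estimate of $J^*$ to within $\eps$ distinguishes the two cases.

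\subsection{Part (a)}

Under ETH, no algorithm decides whether a graph on $q$ vertices has a clique of size $k$ in time $f(k)q^{o(k)}$, for any computable $f$ \cite{chen}. We may assume that $2\le k\le q$ and that the graph has an edge. Use $n=(30k^2q^2)^2$ rounds. In each round the agent chooses vertices $v_1,\dots,v_k$, one at a time, and they are stored in the $k$ slots. The environment draws a uniform ordered pair of distinct slots. The agent names an ordered pair of adjacent vertices as its claims for these slots. One of the two claims, chosen uniformly, is tested. Besides the step number, the MDP state holds at most one vertex or two slots, so $\nu=q^{O(1)}$.

If there is a clique of size $k$, the agent can store it and make only true claims. Then $J^*\ge0.8w$ by Lemma~\ref{lem:amplify}. Otherwise, in every round some two slots hold equal or non-adjacent vertices. These slots are drawn with probability at least $2/k^2$, and then at least one of the claims is false. By \eqref{eq:score}, every conditional mean score is at most $-\delta/(3k^2q^2)=-10\delta/\sqrt n$, so $J^*\le0.3w$. The gap is $1/(16k)=5\eps$ for $\eps=1/(80k)$. Time $f(\eps)\nu^{o(1/\eps)}$ would therefore contradict ETH.

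\subsection{Part (b)}

Take a 3-CNF formula with $k$ variables and $n$ clauses. The agent chooses truth values $v_1,\dots,v_k$, one at a time, and $wv_i$ and $w(1-v_i)$ are written to registers $2i-1$ and $2i$. Each literal thus has a register that holds $w$ if the literal is true and zero otherwise. The environment draws a uniform clause, and the agent selects the register of one of its literals. All maps are monotone. By \eqref{eq:select},
\[
J^*=\frac38+\frac{\mathrm{OPT}}{16k},
\]
where $\mathrm{OPT}$ is the largest fraction of clauses satisfied by one assignment. Taking $\eps=1/(80kn)$ decides satisfiability, so time polynomial in $\nu$ and $1/\eps$ implies $\mathrm P=\mathrm{NP}$. Taking $\eps=b/(80k)$, with $b$ from Gap-ETH, distinguishes $\mathrm{OPT}=1$ from $\mathrm{OPT}\le1-b$. Time $2^{o(1/\eps)}\nu^{O(1)}=2^{o(k)}$ would therefore contradict Gap-ETH. This proves Theorem~\ref{thm:4}.

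\end{document}
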